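\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[numbers]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathbbm{1}}
\newcommand{\err}{\mathrm{err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\price}{price}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Adaptive Conformal Inference\\ Under Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive conformal inference attains its target coverage frequency on every data sequence, provided that each label is revealed before the next prediction. We determine which patterns of feedback support a guarantee of this kind. An arbitrary directed graph records the labels that each of $n$ predictions may use. This includes delays, batches, leave-one-out inference and networks of forecasters. We ask for coverage at least $1-\alpha$ on every data set, at vanishing cost whenever the base predictor is calibrated and its errors do not cluster. We prove that this is possible if and only if a variant $\vartheta$ of the Lov\'asz number of the graph is $o(n)$. In particular, the answer does not depend on the direction of the feedback. Our method is a linear update whose step sizes are found by semidefinite programming. On every symmetric or transitive graph its cost is optimal up to the square root of a logarithm. The same condition decides whether an unknown quantile can be learned with miscoverage at most $2\alpha$ on every data set. The factor $2$ cannot be lowered and $\vartheta$ cannot be replaced by the independence number, even if cost is measured only on i.i.d.\ data.
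\end{abstract}

\section{Introduction}

Prediction sets are often issued before the outcomes of other predictions are known. A forecast for next month is made while the last thirty forecasts are still open. Laboratory results come back in batches. Hospitals and sensors share outcomes with a few partners and not with the rest of their network. In such settings the data are rarely exchangeable, and one would like a coverage guarantee that needs no model at all.

There are two basic guarantees of this kind. If each of $n$ predictions may use the labels of all the others, conformal inference misses at most $\alpha n$ of them, whatever the data. This counting fact is the source of its validity under exchangeability \cite{Vovk}. If each prediction may use all earlier labels, the adaptive conformal inference (ACI) method of Gibbs and Cand\`es \cite{GC} with step size $\gamma$ misses $\alpha n+O(1/\gamma)$ of them. The first open problem in \cite{GC} concerns labels that are delayed or batched. Behind it lies a more basic question: \emph{what feedback does assumption-free coverage need?}

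Coverage alone is trivial, since one can always output the whole label space. We therefore also require that a method agree with the oracle on most predictions when the data are well behaved. Under this requirement, made precise below, we answer the question for every pattern of feedback.

A natural guess is that the only obstacle is a large group of predictions none of which sees another. This is correct for delays and batches, but false in general. The deciding quantity is a semidefinite relaxation $\vartheta$ of the size of the largest such group. When $\vartheta=o(n)$, a version of ACI with a matrix of step sizes enforces coverage at vanishing cost. Otherwise no method does (Theorem \ref{thm:main}). The positive result includes networks in which no three predictions are pairwise linked, so that there is no sizeable group within which conformal inference or ACI could be run.

\subsection{Feedback graphs}

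Index the predictions by $V=\{1,\dots,n\}$. Prediction $i$ has a conformity score $S_i=S_i(X_i,Y_i)\in\R$. We identify its prediction set with the set $\hat C_i\subseteq\R$ of scores that it accepts, and write $\err_i:=\I\{S_i\notin\hat C_i\}$.

A \emph{feedback graph} $G$ specifies for each $i$ the set $N(i)\subseteq V\setminus\{i\}$ of scores that $i$ sees. We write $i\sim j$ if at least one of $i,j$ sees the other. Edges, cliques and independent sets refer to $\sim$, and $\ind(G)$ is the size of a largest independent set. We call $G$ \emph{symmetric} if seeing is mutual, and \emph{transitive} if it is a strict partial order. The latter holds when predictions are made in time order and pass on everything they know.

A \emph{method} knows $G$. It computes each $\hat C_i$ measurably from $(S_j)_{j\in N(i)}$ and a shared random seed that is independent of the scores. Its \emph{worst-case miscoverage} is
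\[
\sup_{s\in\R^n}\ \frac1n\sum_{i=1}^n\E[\err_i\mid S=s].
\]
Next we say which data count as well behaved.

\begin{definition}
A law for $(S_1,\dots,S_n)$ is \emph{unclustered with marginal $F$} if every $S_i$ has the continuous distribution function $F$ and
\[
\PP(S_i>s,\ S_j>s)\le\PP(S_i>s)\,\PP(S_j>s)\qquad\text{for all } i\sim j,\ s\in\R.
\]
Let $F(q)=1-\alpha$, and let $\xi_i:=\I\{S_i>q\}$ be the errors of the oracle set $(-\infty,q]$. The \emph{cost} of a method under this law is $n^{-1}\sum_i\PP(\err_i\ne\xi_i)$.
\end{definition}

Under an unclustered law the oracle errs at the right rate, and a visible error does not make another error more likely. These are the two properties examined in standard backtests \cite{Christoffersen}. Every i.i.d.\ law is unclustered. So is the law of an ideal forecaster, whose score has distribution $F$ conditional on what it sees. We put no restriction on pairs that cannot see each other. This matters because even ideal multi-step forecasts have dependent errors when their horizons overlap. For a threshold rule on i.i.d.\ data, the cost is the mean absolute error of its training-conditional coverage.

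Finally, suppose that a base predictor supplies a threshold $q$. The \emph{price} of enforcing coverage is
\[
\price_\alpha(G):=\inf_{\text{methods}}\ \sup_{\text{laws}}\ \text{cost}.
\]
The infimum is over methods with worst-case miscoverage at most $\alpha$. The supremum is over unclustered laws with $F(q)=1-\alpha$. By translation, the price does not depend on $q$.

\section{Adapting conformal inference to a feedback graph}\label{sec:method}

When started at $\alpha$, ACI uses the level $\alpha_t=\alpha+\sum_{s<t}\gamma(\alpha-\err_s)$. On a general graph $i$ cannot compute $\err_j$, even for $j\in N(i)$, because $\hat C_j$ depends on scores that $i$ does not see. We therefore react to the base errors $\xi_j=\I\{S_j>q\}$, and we give each pair its own step size.

\begin{definition}\label{def:step}
A \emph{step size matrix} is an entrywise non-negative $A\in\R^{n\times n}$ such that $A_{ij}=0$ unless $j\in N(i)\cup\{i\}$, every column sums to one, and $y^\top Ay\ge0$ for all $y\in\R^n$.
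\end{definition}

The column condition divides the responsibility for each error among the predictions that can react to it. Given $A$, we set
\begin{equation}\label{eq:update}
\alpha_i:=\alpha+\sum_{j\in N(i)}A_{ij}(\alpha-\xi_j)+A_{ii}(\alpha-1).
\end{equation}
The last term treats the unseen $\xi_i$ as an error. We output the base set $(-\infty,q]$ with probability $\alpha_i/\alpha$, clipped to $[0,1]$, and otherwise we output $\R$.

The update (\ref{eq:update}) guards a given predictor. If the threshold must itself be learned, we use weighted conformal sets instead:
\begin{equation}\label{eq:weighted}
\hat C_i:=\Big\{s:\ W_{ii}+\sum_{j\in N(i)}W_{ij}\I\{h(S_j)\ge h(s)\}>\alpha\Big\}.
\end{equation}
Here $W$ is a non-negative weight matrix and $h$ is a non-decreasing rounding function. For symmetric graphs $h$ can be the identity.

\subsection{Choosing the step sizes}\label{sec:steps}

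Call a family of vectors $(v_i)_{i\in V}$ in a real Hilbert space \emph{obtuse} if $\langle v_i,v_j\rangle\le0$ whenever $i\sim j$. Maximizing over obtuse families, define
\[
\vartheta(G):=\max\Big\{\big\|\textstyle\sum_iv_i\big\|^2:\ \sum_i\|v_i\|^2\le1\Big\},\qquad
L(G):=\max\Big\{\big\|\textstyle\sum_iv_i\big\|:\ \max_i\|v_i\|\le1\Big\}.
\]
Both are semidefinite programs in the Gram matrix, and both ignore the direction of the edges. The first is Szegedy's variant \cite{Szegedy} of the Lov\'asz number \cite{Lovasz}. It can only decrease on passing to an induced subgraph $G[U]$. We will use the elementary bounds
\begin{equation}\label{eq:basic}
\ind(G)\le\vartheta\le L\le\sqrt{n\vartheta}.
\end{equation}
The last is an equality if $\sim$ is vertex-transitive. Also, $\vartheta\le k$ whenever $V$ can be partitioned into $k$ cliques. These facts are checked in Section \ref{app:basic}.

A partition into few cliques need not exist when $\vartheta$ is small, but there is always a substitute. Call $B\in\R^{n\times n}$ a \emph{kernel} if it is symmetric, entrywise non-negative and positive semidefinite, if $B\one=\one$, and if $B_{ij}=0$ unless $i\sim j$ or $i=j$. The eigenvalues of a kernel lie in $[0,1]$, so
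\begin{equation}\label{eq:kernel}
B\succeq n^{-1}\one\one^\top\qquad\text{and}\qquad B\succeq B^2.
\end{equation}
For example, averaging within the parts of a partition into $k$ cliques is a kernel with trace $k$.

\begin{lemma}\label{lem:kernel}
Every feedback graph has a kernel with $\tr B\le\vartheta(G)$.
\end{lemma}

\begin{proof}
Minimize $\tr B$ over kernels. The identity is feasible and positive definite, and the remaining constraints are linear, so strong duality holds and the dual is attained. The minimum therefore equals $\sum_i\phi_i$ for some $\phi\in\R^n$ and $Z\succeq0$ with
\[
Z_{ij}+\tfrac12(\phi_i+\phi_j)\le\I\{i=j\}\qquad\text{whenever } i\sim j\text{ or } i=j.
\]
Let $U=\{i:\phi_i>0\}$ and $t=\sum_{i\in U}\phi_i$. For $i,j\in U$ put
\[
\Sigma_{ij}:=\frac{2\phi_i\phi_j}{\phi_i+\phi_j}\Big(Z_{ij}+\frac{\phi_i+\phi_j}2\Big)=\frac{2\phi_i\phi_j}{\phi_i+\phi_j}Z_{ij}+\phi_i\phi_j.
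\]
Since $(\phi_i+\phi_j)^{-1}=\int_0^\infty e^{-u\phi_i}e^{-u\phi_j}du$, the Schur product theorem shows that the first term on the right is positive semidefinite. Thus $\Sigma$ is the Gram matrix of an obtuse family, with $\tr\Sigma\le t$ and $\one^\top\Sigma\one\ge t^2$. Hence $t^2\le\vartheta t$, and $\sum_i\phi_i\le t\le\vartheta$.
\end{proof}

A kernel may put weight on scores that are not visible. We \emph{orient} it by moving the weight of each one-way edge to the endpoint that sees the other:
\[
\vec B_{ij}:=(1+O_{ij})B_{ij},\qquad O_{ij}:=\I\{j\in N(i)\}-\I\{i\in N(j)\}.
\]
Then $\vec B+\vec B^\top=2B$ and $0\le\vec B_{ij}\le2B_{ij}$. In (\ref{eq:weighted}) we take $W=\vec B$.

The columns of $\vec B$ need not sum to one, so for (\ref{eq:update}) we fill them greedily. Start from $A=0$ and repeat the following steps.
\begin{enumerate}
\item Let $U$ be the set of columns of $A$ whose sum is less than one. Stop if $U$ is empty.
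\item Find a kernel $B^U$ of $G[U]$ with trace at most $\vartheta(G)$, and extend it by zeros.
\item Add to $A$ the largest multiple of $\vec B^U$ that keeps every column sum at most one.
\end{enumerate}
Each round fills a column, so there are at most $n$ rounds. The form $y^\top Ay$ is a non-negative combination of the forms $y^\top B^Uy$. The output is therefore a step size matrix. If $G$ is symmetric, it is simply $A=B$.

\subsection{Examples}

We illustrate the bounds proved in Section \ref{sec:theory}, treating $\alpha$ as fixed.

\paragraph{Delays and batches.} Call $G$ \emph{perfect} if every induced subgraph $H$ can be partitioned into $\ind(H)$ cliques. In that case $\vartheta=\ind(G)$. Transitive graphs are perfect by Dilworth's theorem. With a delay of $d$ steps, $N(t)=\{1,\dots,t-d\}$ and $\vartheta=d$. Assigning orthonormal vectors to blocks of $d$ consecutive times gives $L\asymp\sqrt{nd}$, and the price is of order $\sqrt{d/n}$. Batches of sizes $b_1,b_2,\dots$ have $L^2=\sum_kb_k^2$.

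\paragraph{Tournaments.} Suppose that in every pair at least one prediction sees the other. Then $\vartheta=1$ and the price is of order $n^{-1/2}$, however the edges are directed. Leave-one-out inference and the online setting of \cite{GC} are two special cases.

\paragraph{Sparse networks.} Let $G$ be symmetric and $d$-regular, with adjacency matrix $M$ and least eigenvalue $-\lambda$. Then $B=(M+\lambda I)/(d+\lambda)$ is a kernel, and (\ref{eq:kernel}) gives the familiar ratio bound $\vartheta\le n\lambda/(d+\lambda)$. There are such graphs with $\lambda\le2\sqrt d$ and no short cycles \cite{LPS}. On these graphs the price vanishes as $d\to\infty$, although every clique has at most two vertices.

\section{Related Work}

The sequential guarantee of \cite{GC} has been refined in many directions \cite{Zaffran,Bastani,PID}. El Halabi and Brandt \cite{Delay} analyze ACI with delayed feedback. A fixed delay can be handled by interleaving copies of an online algorithm \cite{WO}, and the same device applies to any partition into chains. Closest in aim is the work of Gui, Barber and Ma \cite{GBM}, who measure the cost of enforcing long-run coverage by disagreement with an oracle on i.i.d.\ data; see also \cite{Liu}. We use the same kind of cost. Those papers treat the online setting, while our subject is the dependence on the feedback.

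Sets of the form (\ref{eq:weighted}) were introduced for non-exchangeable data by Barber et al.\ \cite{Beyond}, whose coverage bound involves total variation distances from exchangeability. Localized variants recover validity under exchangeability by recalibration or randomization \cite{Guan,HoreBarber}. Our bound holds for every data set. Its proof is a weighted form of the pair counting used for the jackknife+ \cite{Jackknife}.

Our information model is that of hat guessing games \cite{Hats}. In online learning with graphs on the actions or on the agents, regret is commonly governed by the independence number \cite{Alon,Coop}. Section \ref{sec:iid} shows that it does not govern coverage. The version of $L$ with orthogonal vectors is studied in \cite{BLS}. The graphs in Section \ref{sec:iid} adapt known ideas: sampling a graph with small vector chromatic number \cite{FLS}, coordinate cuts of the noisy cube \cite{KKMO}, and the use of Grothendieck's inequality for sparse random graphs \cite{GV}.

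\section{Coverage guarantees}\label{sec:theory}

Our main result is the following characterization.

\begin{theorem}\label{thm:main}
For any sequence of feedback graphs $G_n$ on $n\to\infty$ vertices, the following are equivalent.
\begin{enumerate}
\item[(i)] $\vartheta(G_n)=o(n)$.
\item[(ii)] $\price_\alpha(G_n)\to0$ for some, or equivalently every, $\alpha\in(0,1)$.
\item[(iii)] For every $\alpha\in(0,1)$ there is a sequence of methods with worst-case miscoverage at most $2\alpha$ such that, for every continuous $F$, the cost tends to zero uniformly over unclustered laws with marginal $F$.
\end{enumerate}
Under (i), statement (ii) is attained by (\ref{eq:update}) and statement (iii) by (\ref{eq:weighted}).
\end{theorem}

The methods in (iii) know neither $F$ nor its quantile. We first prove the coverage bounds and then turn to the cost.

\subsection{Distribution-free results}

\begin{proposition}\label{prop:aci}
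For any step size matrix, the method (\ref{eq:update}) has worst-case miscoverage at most $\alpha$.
\end{proposition}

\begin{proof}
Fix the scores. Only predictions in $E=\{i:\xi_i=1,\ \alpha_i>0\}$ can err. Let $y$ be the indicator vector of $E$ and put $x=y-\alpha\one$. Since $y\le\xi$ and $A$ is non-negative, every $i\in E$ satisfies
\[
\alpha_i=\alpha-\big(A(\xi-\alpha\one)\big)_i\le\alpha-(Ax)_i.
\]
By Definition \ref{def:step}, $y^\top Ax=x^\top Ax+\alpha\one^\top Ax\ge\alpha(|E|-\alpha n)$. Therefore
\[
\sum_i\E[\err_i]\le\sum_{i\in E}\frac{\alpha_i}\alpha\le|E|-\frac{y^\top Ax}\alpha\le\alpha n.\qedhere
\]
\end{proof}

With independent coins, Hoeffding's inequality shows that the realized error frequency exceeds $\alpha+u$ with probability at most $e^{-2nu^2}$. The next result involves no randomness. Write $\|M\|_{\infty\to1}:=\max\{a^\top Mb:a,b\in[-1,1]^n\}$.

\begin{proposition}\label{prop:weighted}
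Let $B$ be a kernel and use (\ref{eq:weighted}) with $W=\vec B$. If $G$ is symmetric, the worst-case miscoverage is at most $2\alpha$. For general $G$, if $h$ takes at most $K$ values, it is at most
\[
2\alpha+\frac{K\|\vec B-B\|_{\infty\to1}}{\alpha n}.
\]
\end{proposition}

\begin{proof}
Let $E$ be the set of errors, and let $\chi_{ij}=\I\{h(S_j)\ge h(S_i)\}$. Every $i\in E$ has $\sum_j\vec B_{ij}\chi_{ij}\le\alpha$. By (\ref{eq:kernel}), the symmetry of $B$, and $\chi_{ij}+\chi_{ji}\ge1$,
\[
\frac{|E|^2}n\le\sum_{i,j\in E}B_{ij}\le2\sum_{i,j\in E}B_{ij}\chi_{ij}\le2\alpha|E|+2\sum_{i,j\in E}(B-\vec B)_{ij}\chi_{ij}.
\]
The last sum vanishes if $G$ is symmetric. In general, splitting it according to the value of $h(S_i)$ gives at most $K$ sums over rectangles, each at most $\|\vec B-B\|_{\infty\to1}$. If $|E|>2\alpha n$, dividing by $|E|$ gives the claim.
\end{proof}

These bounds imply marginal coverage under symmetries much weaker than exchangeability. Suppose that a transitive group of permutations preserves $G$ and the law of the scores, as for a stationary field on a torus. Averaging $A$ or $B$ over the group makes $\PP(\err_i=1)$ the same for all $i$. The bounds then hold for each individual prediction.

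\subsection{The price of coverage}

\begin{theorem}\label{thm:upper}
Let $G$ be any feedback graph, and consider laws with $F(q)=1-\alpha$.
\begin{enumerate}
\item[(a)] With the step sizes of Section \ref{sec:steps}, the method (\ref{eq:update}) has cost at most $4(\vartheta/n)^{1/4}$ under every unclustered law, and at most $3\sqrt{\vartheta/n}$ under every i.i.d.\ law.
\item[(b)] If $G$ is symmetric or perfect, then
\[
\price_\alpha(G)\le3\min\Big\{\sqrt{\frac\vartheta n},\ \frac Ln\Big(2+\sqrt{2\lceil\log_2(n/L)\rceil}\Big)\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:upper}. It also shows that the expected fraction of trivial sets is at most $2/\alpha$ times these bounds. We now give the converse.

\begin{theorem}\label{thm:lower}
Let $z$ be the $1-\alpha$ quantile of $\mathcal N(0,1)$. For every feedback graph,
\[
\price_\alpha(G)\ge\frac{e^{-z^2}}{2\pi}\cdot\frac{L(G)}n.
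\]
\end{theorem}

\begin{proof}
We may take $q=z$. Let $(v_i)$ attain $L$, and let $c$ be the unit vector in the direction of $\sum_iv_i$. Replace $v_i$ by zero if $\langle v_i,c\rangle<0$. Then give each $v_i$ unit length by adding a component in its own new orthogonal direction. The family is still obtuse, and the numbers $a_i=\langle v_i,c\rangle$ satisfy $a_i\ge0$ and $\sum_ia_i\ge L$. For a standard Gaussian vector $g$, put
\begin{equation}\label{eq:gauss}
S_i=\langle v_i,g\rangle,\qquad H=\langle c,g\rangle.
\end{equation}
For a standard normal pair with correlation $r$, Plackett's identity \cite{Plackett} states that
\[
\frac d{dr}\PP(Z_1>s,\ Z_2>s)=\frac{e^{-s^2/(1+r)}}{2\pi\sqrt{1-r^2}}.
\]
This derivative is positive, so the law (\ref{eq:gauss}) is unclustered. For $r\ge0$ and $s=z$ it is at least $e^{-z^2}/(2\pi)$. Hence $\E[(\xi_i-\alpha)\I\{H>z\}]\ge a_ie^{-z^2}/(2\pi)$.

A method with worst-case miscoverage at most $\alpha$ has $\sum_i\E[\err_i\mid g]\le\alpha n$. Therefore
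\[
\sum_i\PP(\err_i\ne\xi_i)\ge\sum_i\E[(\xi_i-\err_i)\I\{H>z\}]\ge\sum_i\E[(\xi_i-\alpha)\I\{H>z\}]\ge\frac{e^{-z^2}}{2\pi}L.\qedhere
\]
\end{proof}

For symmetric or perfect graphs the two theorems determine the price up to a factor of order $\sqrt{\log(2n/L)}$. If $\sim$ is also vertex-transitive, the price is of order $\sqrt{\vartheta/n}$. The lower bound applies even to a controller that sees all $n$ scores in advance. On these graphs the local update therefore does nearly as well as such a controller.

\subsection{Learning an unknown quantile}

For symmetric graphs, Lemma \ref{lem:kernel} and Proposition \ref{prop:weighted} already give a simple method.

\begin{proposition}\label{prop:iid}
Let $G$ be symmetric and let $B$ be as in Lemma \ref{lem:kernel}. With $W=B$ and no rounding, the method (\ref{eq:weighted}) has cost at most $4\sqrt{\vartheta/n}$ under every continuous i.i.d.\ law.
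\end{proposition}

\begin{proof}
Let $p_i=\sum_jB_{ij}\I\{S_j\ge S_i\}$, and let $u=1-F(S_i)$, which is uniform. By independence and (\ref{eq:kernel}), $\E[(p_i-u)^2\mid S_i]\le\sum_jB_{ij}^2\le B_{ii}$. The event $\err_i\ne\xi_i$ requires $|p_i-u|\ge|u-\alpha|$. Its probability is thus at most $\int_\R\min\{1,B_{ii}/x^2\}dx=4\sqrt{B_{ii}}$. Average over $i$ and apply Jensen's inequality.
\end{proof}

One-way feedback is harder. In the online setting, for instance, increasing scores defeat the unrounded rule. By Proposition \ref{prop:weighted} it is enough to round the scores and to find a kernel that changes little when it is oriented. Such a kernel exists however the edges are directed.

\begin{lemma}\label{lem:balance}
Let $\epsilon\in(0,1]$. If $\vartheta(G)\le\frac\epsilon8\,6^{-24/\epsilon^2}n$, then $G$ has a kernel with
\[
\tr B+\|\vec B-B\|_{\infty\to1}\le\epsilon n.
\]
\end{lemma}

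We prove this in Section \ref{app:balance} and complete the proof of Theorem \ref{thm:main} in Section \ref{app:main}.

\section{Impact of the graph when cost is measured on i.i.d.\ data}\label{sec:iid}

Suppose that we ask for small cost only under i.i.d.\ laws. A large independent set $I$ is still an obstacle. Draw i.i.d.\ scores and condition on $\xi_i=1$ for all $i\in I$. No member of $I$ sees any change, so the worst-case miscoverage is at least $|I|/n-\text{cost}/\alpha$. For perfect graphs, statements (i) and (iii) of Theorem \ref{thm:main} therefore remain equivalent when only i.i.d.\ laws are considered.

One might hope that independent sets are then the only obstacle, or that the factor $2$ disappears. Both hopes fail.

\begin{theorem}\label{thm:iid}
Fix $\alpha\in(0,1/2)$.
\begin{enumerate}
\item[(a)] There are symmetric graphs with $\ind(G_n)=o(n)$ on which the following holds. If a sequence of methods has vanishing cost under even one continuous i.i.d.\ law, then its worst-case miscoverage is at least $1/2-o(1)$.
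\item[(b)] For each $b\in(0,2\alpha)$ there are symmetric graphs with $\vartheta(G_n)=o(n)$ on which the following holds. If a sequence of methods has vanishing cost under every continuous i.i.d.\ law, then its worst-case miscoverage is at least $b-o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:iid}. In both parts we construct data on which many predictions have a large score, while what each of them sees is close in law to an i.i.d.\ sample.

On the other hand, $\vartheta=o(n)$ is not always necessary for guarding a known threshold under this weaker benchmark. Take a graph $G_m$ from part (a), and replace each vertex by a team of $r$ copies that see all copies of its neighbours. This does not decrease $\vartheta/n$, which is bounded away from zero by Theorem \ref{thm:upper}(a). Let a team output $\R$ whenever a neighbouring team has base error frequency above $\alpha+\eta$. The teams that exceed this frequency and keep their base sets form an independent set. So the worst-case miscoverage is at most $\alpha+\eta+\ind(G_m)/m$, while the i.i.d.\ cost vanishes as $r\to\infty$. This rule relies on independence among predictions that cannot see each other, which the unclustered benchmark does not assume.

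\section{Discussion}

We have shown that one computable number decides whether a pattern of feedback supports assumption-free coverage at vanishing cost. Several questions remain. For directed graphs that are not perfect, our upper and lower bounds on the price are only polynomially related. The rate in Lemma \ref{lem:balance} is very slow, so the one-way case of statement (iii) should be read as a possibility result. We have not characterized the graphs on which the factor $2$ can be removed, or those on which coverage can also be bounded from above. Finally, our methods need the graph in advance. It would be useful to choose the step sizes while the graph is being revealed.

\begin{thebibliography}{99}\small
\bibitem{Alon} N. Alon, N. Cesa-Bianchi, O. Dekel and T. Koren. Online learning with feedback graphs: beyond bandits. \emph{COLT}, 2015.
\bibitem{PID} A. Angelopoulos, E. Cand\`es and R. Tibshirani. Conformal PID control for time series prediction. \emph{NeurIPS}, 2023.
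\bibitem{BLS} I. Balla, S. Letzter and B. Sudakov. Orthonormal representations of $H$-free graphs. \emph{Discrete Comput. Geom.}, 2020.
\bibitem{Jackknife} R. F. Barber, E. Cand\`es, A. Ramdas and R. Tibshirani. Predictive inference with the jackknife+. \emph{Ann. Statist.}, 2021.
\bibitem{Beyond} R. F. Barber, E. Cand\`es, A. Ramdas and R. Tibshirani. Conformal prediction beyond exchangeability. \emph{Ann. Statist.}, 2023.
\bibitem{Bastani} O. Bastani, V. Gupta, C. Jung, G. Noarov, R. Ramalingam and A. Roth. Practical adversarial multivalid conformal prediction. \emph{NeurIPS}, 2022.
\bibitem{Hats} S. Butler, M. Hajiaghayi, R. Kleinberg and T. Leighton. Hat guessing games. \emph{SIAM J. Discrete Math.}, 2008.
\bibitem{Coop} N. Cesa-Bianchi, T. Cesari and C. Monteleoni. Cooperative online learning: keeping your neighbors updated. \emph{ALT}, 2020.
\bibitem{Christoffersen} P. Christoffersen. Evaluating interval forecasts. \emph{Internat. Econom. Rev.}, 1998.
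\bibitem{Delay} L. El Halabi and A. Brandt. Adaptive conformal inference under delayed feedback: coverage guarantees and a delay-to-memory diagnostic. arXiv:2609.07251, 2026.
\bibitem{FLS} U. Feige, M. Langberg and G. Schechtman. Graphs with tiny vector chromatic numbers and huge chromatic numbers. \emph{SIAM J. Comput.}, 2004.
\bibitem{GC} I. Gibbs and E. Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem{Guan} L. Guan. Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika}, 2023.
\bibitem{GV} O. Gu\'edon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 2016.
\bibitem{GBM} Y. Gui, R. F. Barber and C. Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
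\bibitem{HoreBarber} R. Hore and R. F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. \emph{J. R. Stat. Soc. B}, 2025.
\bibitem{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 2007.
\bibitem{Liu} M. Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.
\bibitem{Lovasz} L. Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inform. Theory}, 1979.
\bibitem{LPS} A. Lubotzky, R. Phillips and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 1988.
\bibitem{MORSS} E. Mossel, R. O'Donnell, O. Regev, J. Steif and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel J. Math.}, 2006.
\bibitem{Plackett} R. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika}, 1954.
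\bibitem{Szegedy} M. Szegedy. A note on the theta number of Lov\'asz and the generalized Delsarte bound. \emph{FOCS}, 1994.
\bibitem{Vovk} V. Vovk, A. Gammerman and G. Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{WO} M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. \emph{IEEE Trans. Inform. Theory}, 2002.
\bibitem{Zaffran} M. Zaffran, A. Dieuleveut, O. F\'eron, Y. Goude and J. Josse. Adaptive conformal predictions for time series. arXiv:2202.07282, 2022.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Basic properties of $\vartheta$ and $L$}\label{app:basic}

Placing one vector on every vertex of an independent set, and zero elsewhere, gives $\ind(G)\le\vartheta$. On a clique $C$, an obtuse family has $\|\sum_{i\in C}v_i\|^2\le\sum_{i\in C}\|v_i\|^2$. By Cauchy--Schwarz, a partition into $k$ cliques therefore gives $\vartheta\le k$.

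The bound $L^2\le n\vartheta$ is immediate. If $\sim$ is vertex-transitive, average an optimal Gram matrix for $\vartheta$ over the automorphisms. This makes its diagonal constant, so equality holds.

For $\vartheta\le L$, let $(v_i)$ attain $\vartheta$ and let $c$ be the unit vector along $\sum_iv_i$. Put $u_i=v_i/\|v_i\|$ if $\langle v_i,c\rangle>0$, and $u_i=0$ otherwise. Then
\[
\vartheta\le\Big(\sum_i\|v_i\|\langle u_i,c\rangle\Big)^2\le\sum_i\langle u_i,c\rangle^2\le\sum_i\langle u_i,c\rangle\le L.
\]

\subsection{Upper bounds on the cost}\label{app:upper}

For a matrix $M$ and vectors $(v_j)$, write $(Mv)_i=\sum_jM_{ij}v_j$.

\begin{lemma}\label{lem:conc}
Let $B$ be a kernel of a graph on $m$ vertices, and let $\tau=\tr B/m$. For an obtuse family of unit vectors, put $\rho=m^{-1}\sum_i\|(\vec Bv)_i\|$. Then:
\begin{enumerate}
\item[(a)] $\rho\le2(2\tau)^{1/4}$;
\item[(b)] $\rho\le\sqrt{2\tau}$ if $\langle v_i,v_j\rangle\le0$ for all $i\ne j$;
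\item[(c)] $\rho\le\sqrt\tau$ if the graph is symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma$ be the Gram matrix. For (c), we have $\vec B=B$, and (\ref{eq:kernel}) gives
\[
\sum_i\|(Bv)_i\|^2=\tr(B^2\Sigma)\le\tr(B\Sigma)\le\tr B.
\]
For (b), we have $\sum_i\|(\vec Bv)_i\|^2\le\sum_{i,j}\vec B_{ij}^2\le2\tr(B^2)\le2\tr B$. Both claims now follow by Jensen's inequality.

For (a), let $T_i=\sum_jB_{ij}\,v_j\otimes v_j$. For every unit vector $w$,
\[
\langle w,(\vec Bv)_i\rangle\le2\sum_jB_{ij}|\langle w,v_j\rangle|\le2\Big(\sum_jB_{ij}\langle w,v_j\rangle^2\Big)^{1/2}=2\langle w\otimes w,T_i\rangle^{1/2}.
\]
Thus $\|(\vec Bv)_i\|\le2\|T_i\|^{1/2}$. The matrix with entries $\Sigma_{jk}^2$ is positive semidefinite, so
\[
\sum_i\|T_i\|^2=\sum_{j,k}(B^2)_{jk}\Sigma_{jk}^2\le\sum_{j,k}B_{jk}\Sigma_{jk}^2\le\sum_{j,k}B_{jk}|\Sigma_{jk}|=2\tr B-\tr(B\Sigma)\le2\tr B.
\]
The last equality uses $\Sigma_{jk}\le0$ on edges. Jensen's inequality finishes the proof.
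\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Under an unclustered law, the variables $v_j=(\xi_j-\alpha)/\sqrt{\alpha(1-\alpha)}$ are obtuse unit vectors in $L^2(\PP)$. The method outputs $\R$ with conditional probability at most $|\alpha-\alpha_i|/\alpha$, where
\begin{equation}\label{eq:gap}
\alpha-\alpha_i=\sqrt{\alpha(1-\alpha)}\,(Av)_i+A_{ii}(1-\xi_i).
\end{equation}
We have $\err_i\ne\xi_i$ only if this happens and $\xi_i=1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cost}
\PP(\err_i\ne\xi_i)\le\frac{\sqrt{\alpha(1-\alpha)}}\alpha\,\E\big[\xi_i|(Av)_i|\big]\le\|(Av)_i\|.
\end{equation}

(a) Write $A=\sum_kt_k\vec B^{U_k}$, where $k$ indexes the rounds of the construction. Let $D_k$ be $n$ minus the sum of the entries of $A$ before round $k$. Then $D_k$ decreases from $n$ to $0$, and
\[
D_k\le|U_k|,\qquad D_k-D_{k+1}=t_k|U_k|.
\]
Let $\psi(m)=2(2\vartheta/m)^{1/4}$, which is decreasing. By the triangle inequality and Lemma \ref{lem:conc}(a),
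\[
\sum_i\|(Av)_i\|\le\sum_kt_k|U_k|\,\psi(|U_k|)\le\sum_k(D_k-D_{k+1})\psi(D_k)\le\int_0^n\psi(m)\,dm\le4n(\vartheta/n)^{1/4}.
\]
If all pairs are non-positively correlated, Lemma \ref{lem:conc}(b) allows $\psi(m)=\sqrt{2\vartheta/m}$. The integral is then at most $3\sqrt{n\vartheta}$. This covers i.i.d.\ laws.

(b) Running the method separately on the parts of a partition of $V$ preserves the coverage guarantee. We claim that every $U\subseteq V$ has step sizes on $G[U]$ with
\begin{equation}\label{eq:part}
\sum_{i\in U}\|(Av)_i\|\le3\sqrt{|U|\,\vartheta(G[U])}.
\end{equation}
For symmetric $G$ this follows from Lemma \ref{lem:conc}(c). For perfect $G$, partition $U$ into $\vartheta(G[U])$ cliques. On a clique $C$ we have $\vartheta=1$ and all pairs are non-positively correlated, so the argument for (a) gives $3\sqrt{|C|}$. Cauchy--Schwarz then gives (\ref{eq:part}). Taking $U=V$ proves the first bound.

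For the second bound, note that $L^2$ maximizes $\one^\top\Sigma\one$ over the convex cone of obtuse Gram matrices, subject to $\Sigma_{ii}\le1$. These constraints are strict at $\Sigma=0$. Hence there are Lagrange multipliers $c_i\ge0$ with $\sum_ic_i=L^2$ such that every obtuse family satisfies $\|\sum_iu_i\|^2\le\sum_ic_i\|u_i\|^2$. In particular, $\vartheta(G[U])\le\max_{i\in U}c_i$.

Let $\ell=\lceil\log_2(n/L)\rceil$. Partition $V$ into
\[
V_0=\{i:c_i\le L^2/n\},\qquad V_k=\{i:2^{k-1}L^2/n<c_i\le2^kL^2/n\}\quad(1\le k\le\ell),
\]
and a remainder. The remainder has $c_i>L$, so it has at most $L$ elements. The square root in (\ref{eq:part}) is thus at most $L$ for $V_0$ and for the remainder. For $V_k$ it is at most $(2\sum_{i\in V_k}c_i)^{1/2}$, and these terms sum to at most $\sqrt{2\ell}\,L$. This proves the second bound.

Finally, (\ref{eq:gap}) gives $\PP(\hat C_i=\R)\le(\|(Av)_i\|+A_{ii})/\alpha$. We have $A_{ii}\le\|(Ae)_i\|$ for an orthonormal family $e$, to which all of the bounds above apply. This proves the claim about trivial sets.
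\end{proof}

\subsection{Kernels that are insensitive to orientation}\label{app:balance}

\begin{proof}[Proof of Lemma \ref{lem:balance}]
The kernels form a compact convex set, and $\vec B-B$ is linear in $B$. By the minimax theorem it is enough to fix a distribution for $(a,b)\in\{\pm1\}^n\times\{\pm1\}^n$ and find a kernel with
\begin{equation}\label{eq:goal}
\tr B+\E[a^\top(\vec B-B)b]\le\epsilon n.
\end{equation}
View $a_i$ and $b_i$ as unit vectors in $L^2$, and let $\omega_{ij}=\langle a_i,b_j\rangle-\langle b_i,a_j\rangle$. The expectation in (\ref{eq:goal}) equals $\frac12\sum_{i,j}O_{ij}B_{ij}\omega_{ij}$. Let $G'$ be the graph that keeps only the edges with $|\omega_{ij}|\le\epsilon$. Every kernel of $G'$ is a kernel of $G$ and makes this expectation at most $\epsilon n/2$. By Lemma \ref{lem:kernel} and (\ref{eq:basic}), it remains to show that $L(G')\le\epsilon n/2$.

Suppose not. Let $(v_i)$ attain $L(G')$, and let $c$ be the unit vector along their sum. The set $U=\{i:\langle v_i,c\rangle\ge\epsilon/4\}$ has more than $\epsilon n/4$ elements. For $i\in U$ put $z_i=v_i-\langle v_i,c\rangle c$. On edges of $G'[U]$ we then have $\langle z_i,z_j\rangle\le-\epsilon^2/16$.

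Let $x_i=(a_i,b_i,z_i)$, so that $\|x_i\|^2\le3$. Choose $\theta\in(0,\pi/2)$ with $\sin\theta=\epsilon/4$, and consider the three isometries
\[
R_0(a,b,z)=(a,b,-z),\qquad R_\pm(a,b,z)=(a\cos\theta\pm b\sin\theta,\ b\cos\theta\mp a\sin\theta,\ z).
\]
Since $1-\cos\theta\le\sin^2\theta$,
\[
\langle x_i,R_0x_j\rangle-\langle x_i,x_j\rangle=-2\langle z_i,z_j\rangle,\qquad
\langle x_i,R_\pm x_j\rangle-\langle x_i,x_j\rangle\ge\pm\frac\epsilon4\omega_{ij}-\frac{\epsilon^2}8.
\]
Use $R_0$ on edges of $G'$, and one of $R_\pm$ on the other edges. This shows that
\begin{equation}\label{eq:gain}
\max_{R\in\{R_0,R_+,R_-\}}\langle x_i,Rx_j\rangle\ge\langle x_i,x_j\rangle+\frac{\epsilon^2}8\qquad\text{for all } i\sim j\text{ in } G[U].
\end{equation}

Now let $B$ be a kernel of $G[U]$ with $\tr B\le\vartheta(G)$. Define $t$ by $e^{t\epsilon^2/8}=6$, and for an isometry $R$ put
\[
\Phi(R):=\sum_{i,j\in U}B_{ij}e^{t\langle x_i,Rx_j\rangle}=\sum_{k\ge0}\frac{t^k}{k!}\sum_{i,j\in U}B_{ij}\big\langle x_i^{\otimes k},(Rx_j)^{\otimes k}\big\rangle.
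\]
The bilinear form $(u,u')\mapsto\sum_{i,j}B_{ij}\langle u_i,u'_j\rangle$ is positive semidefinite. Applying Cauchy--Schwarz to each term gives $\Phi(R)\le\Phi(I)$. Every term of $\Phi(I)$ is non-negative, and the term $k=0$ gives $\Phi(I)\ge|U|$. By (\ref{eq:gain}),
\[
3\Phi(I)\ge\Phi(R_0)+\Phi(R_+)+\Phi(R_-)\ge6\sum_{i\ne j}B_{ij}e^{t\langle x_i,x_j\rangle}\ge6\big(\Phi(I)-e^{3t}\tr B\big).
\]
Therefore $\epsilon n/4<\Phi(I)\le2\cdot6^{24/\epsilon^2}\vartheta(G)$, which contradicts the hypothesis.
\end{proof}

\subsection{Proof of the characterization}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The equivalence of (i) and (ii) follows from (\ref{eq:basic}), Proposition \ref{prop:aci}, and Theorems \ref{thm:upper} and \ref{thm:lower}.

\emph{(i) implies (iii).} Lemma \ref{lem:balance} gives positive $\epsilon_n\to0$ and kernels with $\tr B+\|\vec B-B\|_{\infty\to1}\le\epsilon_nn$ for all large $n$. Let $h$ round down to a multiple of $1/m$ and clip to $[-m,m]$, so that it takes $K=2m^2+1$ values. Let the integer $m$ grow slowly enough that $K\sqrt{\epsilon_n}\to0$. Use (\ref{eq:weighted}) with $W=\vec B$ at level $\alpha'=\alpha-\sqrt{\epsilon_n}$. By Proposition \ref{prop:weighted}, the worst-case miscoverage is at most $2\alpha$ for large $n$. For the remaining $n$, output $\R$.

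Fix $F$, and fix $s$ with $0<F(s)<1$. Put $T_i(s)=\sum_j\vec B_{ij}\I\{S_j>s\}$. The row sums of $\vec B$ satisfy $\|\vec B\one-\one\|_1\le\epsilon_nn$. Applying Lemma \ref{lem:conc}(a) to the standardized indicators gives, under every unclustered law,
\begin{equation}\label{eq:T}
\frac1n\sum_i\E\big|T_i(s)-(1-F(s))\big|\le\epsilon_n+(2\epsilon_n)^{1/4}.
\end{equation}

For small $\eta>0$, choose $s_1<s_2<s_3$ at which $1-F$ equals $\alpha+\eta$, $\alpha-\eta$ and $\alpha-2\eta$. For large $n$ we have $h(s_2)<h(s_3)$. Let $p_i=\sum_j\vec B_{ij}\I\{h(S_j)\ge h(S_i)\}$, so that $\err_i=\I\{p_i\le\alpha'\}$. If $S_i\le s_1$ then $p_i\ge T_i(s_1)$, and if $S_i>s_3$ then $p_i\le T_i(s_2)$. Hence $\err_i\ne\xi_i$ requires one of
\[
S_i\in(s_1,s_3],\qquad T_i(s_1)\le\alpha',\qquad T_i(s_2)>\alpha'.
\]
By (\ref{eq:T}) and Markov's inequality, the cost is at most $3\eta+o(1)$, uniformly over the law. Now let $\eta\to0$.

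\emph{(iii) implies (i).} If (i) fails, then $L(G_n)\ge\delta n$ along a subsequence, for some $\delta\in(0,1]$. Use the law (\ref{eq:gauss}). At least $\delta n/2$ indices have $a_i\ge\delta/2$.

Take $\alpha=\delta/10$, let $z>0$ be the corresponding normal quantile, and let $\mathcal E=\{H>2z/\delta\}$. On $\mathcal E$, each of these indices has $\E[S_i\mid H]>z$, and so $\PP(\xi_i=1\mid H)\ge1/2$. Thus $n^{-1}\sum_i\E[\xi_i\mid\mathcal E]\ge\delta/4$. A method with worst-case miscoverage at most $2\alpha$ has $n^{-1}\sum_i\E[\err_i\mid\mathcal E]\le\delta/5$. Its cost is therefore at least $\PP(\mathcal E)\delta/20$, which is positive and does not depend on $n$.
\end{proof}

\subsection{Lower bounds for the i.i.d.\ benchmark}\label{app:iid}

We use two published inequalities. Grothendieck's inequality (see \cite{GV}) states that
\[
\Big|\sum_{i,j}M_{ij}\langle v_i,v_j\rangle\Big|\le2\|M\|_{\infty\to1}\qquad\text{whenever all }\|v_i\|\le1.
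\]
For the second, let $w$ be uniform on $\{0,1\}^k$, and obtain $w'$ by flipping each bit independently with probability $\alpha<1/2$. The reverse small-set expansion theorem \cite{MORSS} states that any two sets $D,D'$ of density at least $\delta$ satisfy
\begin{equation}\label{eq:reverse}
\PP(w\in D,\ w'\in D')\ge\delta^{1/\alpha}.
\end{equation}
By complementing the bits of $w'$, the same bound holds for flip probability $1-\alpha$.

Let $P$ be a symmetric stochastic matrix on a finite set $\mathcal A$ of types. In the \emph{star law}, the type of a vertex is uniform on $\mathcal A$. Given that it equals $a$, the types of its neighbours are i.i.d.\ from $P(a,\cdot)$.

\begin{lemma}\label{lem:graph}
For every $\epsilon\in(0,1)$ there are arbitrarily large symmetric graphs $G$, with random types $(\sigma_i)_{i\in V}$, that have the following properties.
\begin{enumerate}
\item[(a)] Let $\Delta_i$ be the total variation distance between the law of $(\sigma_i,(\sigma_j)_{j\in N(i)})$ and the star law. Then $\sum_i\Delta_i\le\epsilon n$.
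\item[(b)] If $P\succeq0$, then $\vartheta(G)\le\epsilon n$.
\item[(c)] If $\mathcal A=\{0,1\}$ and $P(1,1)=\alpha\in(0,1/2)$, then $\ind(G)\le\epsilon n$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose large integers $d$, $k$ and $r\ge d$, in that order. Let $V=\mathcal A^k\times\{1,\dots,r\}$, and write $w_i\in\mathcal A^k$ for the word of vertex $i$. Put
\[
\bar M_{ij}=\frac dr\,P^{\otimes k}(w_i,w_j).
\]
Every row of $\bar M$ sums to $d$. Join distinct vertices $i,j$ independently with probability $\bar M_{ij}$, and let $M$ be the adjacency matrix. Once the graph is fixed, let $\sigma_i=w_i(T)$, where $T$ is a single uniform coordinate in $\{1,\dots,k\}$.

For (a), take a uniformly random vertex $i$. Its numbers of neighbours with each word are independent binomial variables, given $w_i$. As $r\to\infty$, its degree therefore converges to a Poisson$(d)$ variable independent of $w_i$. In the limit, given degree $m$, the words of its neighbours in random order are i.i.d.\ from $P^{\otimes k}(w_i,\cdot)$. The $k$ coordinates of these $m+1$ words are then i.i.d.\ draws from the star law, and $\Delta_i$ is the distance of their empirical distribution from that law. By the law of large numbers and dominated convergence, $\E\Delta_i\le\epsilon/3$ once $k$ and then $r$ are large. So (a) holds with probability at least $2/3$.

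For fixed $a,b\in\{\pm1\}^n$, the variable $a^\top(M-\E M)b$ is a sum of independent centred terms bounded by $2$, with total variance at most $2nd$. By Bernstein's inequality it exceeds $6n\sqrt d$ with probability at most $e^{-3n}$. The matrices $\E M$ and $\bar M$ differ only on the diagonal, by a total of at most $n$. A union bound over the $4^n$ pairs shows that, with probability tending to one,
\begin{equation}\label{eq:cut}
\|M-\bar M\|_{\infty\to1}\le7n\sqrt d.
\end{equation}
Fix a graph that satisfies (a) and (\ref{eq:cut}).

For (b), we have $\bar M\succeq0$, and hence $\bar M\succeq(d/n)\one\one^\top$. Let $(v_i)$ be obtuse with norms at most one. By Grothendieck's inequality,
\[
\frac dn\Big\|\sum_iv_i\Big\|^2\le\sum_{i,j}(\bar M-M)_{ij}\langle v_i,v_j\rangle\le14n\sqrt d.
\]
Thus $\vartheta\le L\le4nd^{-1/4}$.

For (c), suppose that $I$ is an independent set with more than $\epsilon n$ elements. Let $D$ be the set of words with at least $\epsilon r/2$ copies in $I$. Its density is at least $\epsilon/2$. By (\ref{eq:cut}) and (\ref{eq:reverse}),
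\[
7n\sqrt d\ge\sum_{i,j\in I}\bar M_{ij}\ge dn\,(\epsilon/2)^{2+1/\alpha}.
\]
This is false for large $d$. In (b) and (c) the required size of $d$ does not depend on $k$ or $r$, so the order of our choices is legitimate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iid}]
In each part we apply Lemma \ref{lem:graph} with $\epsilon\to0$, and draw the scores independently given the types. The expected error frequency under this law is a lower bound on the worst-case miscoverage. Write $c_i(F)$ for $\PP(\err_i\ne\xi_i)$ under i.i.d.\ sampling from $F$.

(a) Use the matrix in Lemma \ref{lem:graph}(c), and let $F$ be a law under which the cost vanishes. Draw the scores of type $1$ from $F$ conditioned to exceed $q$, and those of type $0$ from $F$ conditioned not to. Under the star law, given $\sigma_i=1$, the scores on $\{i\}\cup N(i)$ are distributed as an i.i.d.\ sample from $F$ conditioned on $\xi_i=1$. Therefore
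\[
\PP(\err_i=1)\ge\tfrac12\big(1-c_i(F)/\alpha\big)-\Delta_i.
\]
Averaging over $i$ proves the claim.

(b) Choose a rational $\beta\in(b,2\alpha)$, and an integer $\ell$ with $\beta(1+1/\ell)/2<\alpha$. Then choose an integer $m$ such that $m'=m/\beta$ is an integer and $\beta(1-2\ell/m)>b$. Let $\mathcal A=\{m-m'+1,\dots,m\}$, and call the positive types \emph{high}. Let $J$ be the difference of two independent uniform variables on $\{1,\dots,\ell\}$. Define
\[
P(a,a')=\begin{cases}\beta\,\PP(J\equiv a'-a\bmod m)&\text{if $a$ and $a'$ are both high},\\ 1/m'&\text{otherwise.}\end{cases}
\]
This matrix is symmetric and stochastic. The matrix $P-\one\one^\top/m'$ vanishes outside the high block. On that block it equals $\beta(Q-\one\one^\top/m)$, where $Q$ is the transition matrix of adding $J$ modulo $m$. Since $Q$ is a doubly stochastic matrix times its transpose, $Q\succeq\one\one^\top/m$. Hence $P\succeq0$, and the graphs have $\vartheta=o(n)$.

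Draw a score of type $a$ uniformly from $(a,a+1)$. Let $F_a$ be the mixture of these laws with weights $P(a,\cdot)$. For $\ell<a\le m-\ell$,
\[
1-F_a(a)=\beta\,\PP(J\ge0)=\beta(1+1/\ell)/2<\alpha.
\]
Under i.i.d.\ sampling from $F_a$, the event $S_i\in(a,a+1)$ thus implies $\xi_i=1$, and it has probability $\beta/\ell$. Conditional on this event, the scores on $\{i\}\cup N(i)$ have the same law as under the star law given $\sigma_i=a$. Therefore
\[
\PP(\err_i=1)\ge\frac1{m'}\sum_{a=\ell+1}^{m-\ell}\Big(1-\frac\ell\beta\,c_i(F_a)\Big)-\Delta_i.
\]
There are finitely many laws $F_a$, and they do not depend on $n$. Averaging over $i$ gives miscoverage at least $\beta(1-2\ell/m)-o(1)\ge b-o(1)$.
\end{proof}

\end{document}
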